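# Non-preemptive total stretch with a known range of job sizes: optimal competitive ratios up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with processing times in $[1,\Delta]$ arrive online and must be run without preemption on $m$ identical machines so as to minimize total stretch. The best previous guarantees concern the Shortest Processing Time (SPT) rule and have the form $\Delta+O(1)$ for every $m$. We give a deterministic algorithm, which must know the interval $[1,\Delta]$ in advance, with competitive ratio at most $\frac{m+1}{2m}\Delta+\kappa$, where $\kappa$ is an absolute constant. We also show that no deterministic algorithm has a ratio below $\frac{m+1}{2m}\Delta$. In the same model, the best randomized ratio against an oblivious adversary lies between $\Delta/2$ and $\Delta/2+\kappa$. On a single machine the deterministic answer is exact and needs no advance knowledge: the ratio of SPT is $\Delta$, and this is optimal.

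## 1 Introduction

We study online non-preemptive scheduling on one or several identical machines. Each of $n$ jobs has a release date $r_j$ and a processing time, or *size*, $p_j$. If job $j$ completes at time $C_j$, its *stretch* is $s_j=(C_j-r_j)/p_j$, and the goal is to minimize $\sum_j s_j$. In three-field notation the problems are $1|r_j|\sum s_j$ and $Pm|r_j|\sum s_j$. A long job that has started can hold up many short ones, so guarantees are expressed in terms of a bound $\Delta$ on the ratio between job sizes. We ask for the best possible dependence on $\Delta$ and $m$.

### 1.1 Related works

With preemption, the Shortest Remaining Processing Time (SRPT) rule is constant-competitive for total stretch [13]. Without preemption, Bunde [2] showed that SPT is $\frac{\Delta+1}{2}$-competitive for total flow time on one machine. For weighted flow time, Tao and Liu [18] bounded the ratio of weighted SPT by $\Delta+\frac32-\frac1{2m}$. Total stretch is the case of weights $1/p_j$, in which their rule is SPT.

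The closest work is that of Srivastav and Trystram [17]. For total stretch, they state that SPT has ratio at most $\Delta-\frac1\Delta+1$ on one machine and at most $\Delta-\frac1\Delta+\frac32-\frac1{2m}$ on $m$ machines. The second bound cannot hold for all parameters: Appendix A gives a counterexample with $m=2$ and $\Delta=21/20$. We know of no later improvement for this objective. The more recent non-preemptive results of Li [10] and Geng et al. [5] concern total flow time.

### 1.2 Contributions

Let $\gamma=\frac{m+1}{2m}$. We prove the following bounds on the best competitive ratio, for all $m\ge1$ and $\Delta\ge1$. The constant $\kappa$ depends on neither.

| Setting | Lower bound (Theorem 4) | Upper bound |
|---|---|---|
| one machine, deterministic | $\Delta$ | $\Delta$, by SPT (Theorem 1) |
| $m$ machines, deterministic | $\gamma\Delta$ | $\gamma\Delta+\kappa$ (Theorem 2) |
| $m$ machines, randomized, oblivious adversary | $\Delta/2$ | $\Delta/2+\kappa$ (Theorem 3) |

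Theorem 2 is the main result. For every $m\ge2$ it lowers the coefficient of $\Delta$ from $1$ to its optimal value. No analysis of SPT can do this, because the ratio of SPT is at least $\Delta$ for every $m$.

The algorithms of Theorems 2 and 3 use both endpoints of the size range $[1,\Delta]$, whereas SPT uses neither. The lower bounds hold even when the range is known. The constant $\kappa$ is large and we do not optimize it. For $m\ge2$, our guarantee is below the ratio of SPT once $\Delta>4\kappa$.

Several ingredients come from earlier work.

- Converting a preemptive schedule on a fast virtual machine, and starting jobs at intermediate or random points of their virtual execution, go back to [15, 3]. A virtual machine is also used in [17].
- The nested structure of SRPT is from [8], and balancing each size class separately is from [1].
- Our volume comparisons follow [9, 13].
- Spacing out start times has been used for makespan [14, 19] and for identical jobs under a memory constraint [7].
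- Lemma 3 adapts the counting argument for Sidon sets [4].

Section 2 fixes notation. Sections 3 and 4 prove the upper bounds for one machine and for $m$ machines. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

A job and its size $p_j\in[1,\Delta]$ become known at time $r_j\ge0$. Whenever a machine is free, SPT starts a shortest waiting job on it. We write $\mathrm{OPT}$ for the minimum total stretch of an offline non-preemptive schedule. An algorithm is *$c$-competitive* if its total stretch is at most $c\cdot\mathrm{OPT}$ on every instance. For randomized algorithms we take the expectation, with the instance fixed in advance.

Fix an optimal schedule. Let $W^*(t)$ be the sum of $1/p_j$ over the jobs that are released and unfinished in it at time $t$. Then
$$\mathrm{OPT}=\int_0^\infty W^*(t)\,dt\ \ge\ n .$$

The *spread* of a finite family of numbers is its maximum minus its minimum. Two families of equal cardinality are *matched in opposite order* if, for every $h$, the $h$-th largest member of one is matched with the $h$-th smallest member of the other.

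**Lemma 1.** *If two families of spread at most $\varepsilon$ are matched in opposite order, the sums of the matched pairs have spread at most $\varepsilon$.*

*Proof.* The difference between two such sums consists of one term in $[0,\varepsilon]$ and one term in $[-\varepsilon,0]$. ∎

## 3 Analysis of $1|r_j|\sum s_j$

Let $S_j$ and $S_j^*$ be the start times of job $j$ in SPT and in the optimal schedule. We compare the two schedules below each size threshold, using a time shift as in [5, Lemma 3] and mean busy times [6]. We then integrate over the thresholds, as in [16, 10].

**Lemma 2.** *Let $\delta_x=\Delta$ for $x<\Delta$ and $\delta_x=0$ for $x\ge\Delta$. For every $x\ge1$,*
$$\sum_{j:\,p_j\le x}p_j(S_j-S_j^*)\le\delta_x\sum_{j:\,p_j\le x}p_j .$$

*Proof.* Let $X$ be the set of jobs of size at most $x$, and let $P$ be their total size. Let $F(t)$ and $F^*(t)$ be the work done on $X$ by time $t$ in the two schedules. We claim that $F(t+\delta_x)\ge F^*(t)$.

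Let $u\le t+\delta_x$ be the latest time at which SPT has completed all jobs of $X$ released strictly before $u$. If $u\ge t$, the claim is immediate. Otherwise, throughout $(u,t+\delta_x]$, SPT is busy and starts only jobs of $X$. It spends at most $\delta_x$ of this interval on a job outside $X$. Hence
$$F(t+\delta_x)\ge F(u)+t-u\ge F^*(u)+t-u\ge F^*(t).$$

It follows that $\int_0^\infty(P-F)\le\delta_xP+\int_0^\infty(P-F^*)$. These two integrals equal $\sum_{j\in X}p_j(S_j+p_j/2)$ and $\sum_{j\in X}p_j(S_j^*+p_j/2)$. ∎

**Theorem 1.** *On a single machine, SPT is $\Delta$-competitive for total stretch.*

*Proof.* Multiplying Lemma 2 by $x^{-2}$ and integrating over $x\ge1$ gives
$$\sum_j(S_j-S_j^*)\le\sum_j(\Delta-p_j)\le(\Delta-1)n .$$
Since $1\le p_j\le\Delta$, the total stretch of SPT is at most
$$n+\sum_j(S_j-r_j)\le\Delta n+\sum_j(S_j^*-r_j)\le\Delta\Big(n+\sum_j\frac{S_j^*-r_j}{p_j}\Big)=\Delta\cdot\mathrm{OPT}.\qquad∎$$

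## 4 Analysis for $Pm|r_j|\sum s_j$

If all machines start a job of size $\Delta$ together, a subsequent stream of unit jobs can be delayed by $\Delta$ for as long as it lasts. If the starts are evenly spaced, the machines become free within $\Delta/m,2\Delta/m,\dots,\Delta$ time units, and the average of these values is $\gamma\Delta$. The difficulty is to maintain such a spacing when sizes vary. We can neither round sizes nor insert idle time repeatedly, because at full load any recurring loss accumulates.

Let $L_0\ge2$ be an absolute constant, to be fixed in the proof of Theorem 2. Assume for now that $\Delta\ge4L_0$, and write
$$\Delta=2^{K+2}L,\qquad K\ge0\text{ an integer},\qquad L_0\le L<2L_0 .$$
A job is *small* if $p_j\le L$ and *large* otherwise. Let $n_s$ and $n_\ell$ be the numbers of small and large jobs. **In this section, $O(\cdot)$ hides only numerical constants, independent of $m$, $\Delta$, $L$ and the instance.**

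Each machine has a list. It runs the jobs of its list in the order in which they were appended, and idles only when it has completed them all. The algorithm fills the lists by simulating a preemptive *virtual machine*, which processes *blocks* at unit speed. A block of length $\ell$ stands for about $\ell$ units of time on every real machine. Large blocks are defined in Section 4.1 and small blocks in Section 4.2.

### 4.1 Intermediate schedule on the virtual machine

Put $x_k=2^kL$ for $0\le k\le K$. A large job has *level* $k<K$ if its size is in $(x_k,2x_k]$. It has level $K$ if its size is in $(x_K,4x_K]=(\Delta/4,\Delta]$. Define the tolerances
$$\varepsilon_k=2(2/3)^kL\quad(k<K),\qquad\varepsilon_K=2L .$$
Their sum is at most $8L$.

**Definition 1 (large blocks).** A large job enters a *pool* on release and leaves it when it is put into a block. A large block contains one set of jobs, called a *bundle*, for each machine. There are two kinds of large block.

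* *Regular blocks.* A bundle of level $k$ consists of one or two jobs of level $k$ whose total size is in $(2x_k,4x_k]$. Whenever the pool contains $m$ disjoint bundles of level $k$ whose sizes have spread at most $\varepsilon_k$, they form a regular block of level $k$. Its length is their average size. They are matched with the machines in opposite order to the total sizes that the machines were assigned in earlier regular blocks of level $k$.
* *Fillers.* Whenever no block is unfinished, a filler of length $\Delta$ is created, with $m$ initially empty bundles of capacity $\Delta$. The pool jobs are taken in non-increasing order of size, and each is put into a bundle where it fits. If this empties the pool, the filler is *sparse*. Otherwise we stop at the first job that fits nowhere, and the filler is *dense*.

Every bundle of a dense filler has size greater than $\Delta/2$. Indeed, if the job that did not fit has size $p$, then each bundle has size greater than $\Delta-p$, so it is nonempty and also has size at least $p$. At most one filler is unfinished at any time, and the virtual machine is busy from time $0$ on.

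**Definition 2 (virtual schedule and deliveries).** If a small block is unfinished, the virtual machine processes the oldest one. Otherwise it processes a *candidate* of least remaining length. The candidates are the oldest unfinished regular block of each level and the unfinished filler, if there is one.

Let $E$ be the total work done on the currently unfinished large blocks. For a large block $B$, let $\ell(B)$ be its length, and let $e(B)$ be the value of $E$ when its processing begins. After receiving $d$ units of work, $B$ *covers* the interval $(e(B),e(B)+d]$.

Machine $i\in\{1,\dots,m\}$ has *offset* $o_i=i\Delta/m$. Block $B$ is *delivered* to machine $i$ when it first covers $o_i$ or when it is finished, whichever happens first. At that moment its bundle for $i$ is appended to list $i$. The *lag* of machine $i$ is
$$Q_i=o_i+(\text{total length of the large blocks delivered to }i)-(\text{time spent on large blocks}).$$

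Simultaneous operations are ordered as follows. Deliveries and block completions come first. Next, new jobs are admitted, regular blocks are formed, and the rounds of Section 4.2 are advanced. Last, a filler is created if one is needed.

The pool stays small even though the tolerances are tight. This is the reason for grouping jobs in pairs.

**Lemma 3.** *Let $N_k=3m\cdot3^{k/2}$ for $k<K$, and $N_K=6m\cdot2^K$. Whenever no regular block can be formed, the pool has at most $N_k$ jobs of level $k$. Moreover, $\sum_kN_k/x_k=O(m/L)$.*

*Proof.* For $k<K$, cut $(x_k,2x_k]$ into $3^k$ consecutively numbered cells of width $\varepsilon_k/2$. Let $\nu_c$ be the number of pool jobs in cell $c$. Pairs of jobs whose cell numbers have a given sum $b$ are bundles whose sizes have spread at most $\varepsilon_k$. One can form
$$\Big\lfloor\tfrac12\sum_{c+c'=b}\min(\nu_c,\nu_{c'})\Big\rfloor$$
disjoint such pairs, where the sum is over ordered pairs $(c,c')$. Each of these sums is therefore less than $2m$. In particular, every $\nu_c$ is less than $2m$. There are fewer than $2\cdot3^k$ values of $b$, so
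$$\Big(\sum_c\nu_c\Big)^2\le2m\sum_{c,c'}\min(\nu_c,\nu_{c'})\le8m^2\,3^k\le N_k^2 .$$

For level $K$, use $3\cdot2^K$ cells of width $L$. The point $\Delta/2$ is a cell boundary. Any $2m$ jobs in one cell would yield a regular block, made of pairs if the cell is below $\Delta/2$ and of single jobs otherwise. So each cell has fewer than $2m$ jobs.

Finally, $N_k/x_k=3(m/L)(\sqrt3/2)^k$ for $k<K$, and $N_K/x_K=6m/L$. ∎

**Lemma 4.** *Suppose that a large block $B'$ is begun while a large block $B$ is begun but unfinished. Then $\ell(B')$ is at most the remaining length of $B$, and $B$ is not resumed before $B'$ is finished.*

*Proof.* A large block that has been begun stays a candidate until it is finished. The first claim follows because $B'$ was preferred to $B$. From then on, the remaining length of $B'$ is strictly smaller than that of $B$. ∎

**Lemma 5.** *Let $\widehat Q_i\in(0,\Delta]$ be congruent to $o_i-E$ modulo $\Delta$. Once the deliveries and completions due at a given time have been made, $0\le Q_i\le\widehat Q_i$. Consequently, the $h$-th smallest lag is then at most $h\Delta/m$.*

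*Proof.* Let $B_1,\dots,B_r$ be the begun, unfinished large blocks, in the order in which they were begun. By Lemma 4, the intervals they cover partition $(0,E]$. If $r\ge1$, the same lemma gives
$$E\le e(B_r)+\ell(B_r)\le\dots\le e(B_1)+\ell(B_1)=\ell(B_1)\le\Delta .$$
Finished blocks cancel in the definition of $Q_i$.

If $o_i>E$, no unfinished block has been delivered to $i$, so $Q_i=o_i-E=\widehat Q_i$. Otherwise exactly one has been delivered, namely the block $B$ that covers $o_i$. Then $Q_i=o_i+\ell(B)-E$. This is at least $e(B)+\ell(B)-E\ge0$ and at most $o_i+\Delta-E=\widehat Q_i$.

The numbers $\widehat Q_i$ lie in $(0,\Delta]$ and are spaced $\Delta/m$ apart, which gives the last claim. ∎

Lags jump only upwards, so $0\le Q_i\le\Delta$ also holds between simultaneous operations.

### 4.2 Rounds of small jobs

Small jobs are divided into *classes* by size. The first class is $[a,a+w]$ with $a=1$ and $w=1/8$. The others are the intervals $(a,a+w]$ with
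$$a=\tfrac98\big(\tfrac{33}{32}\big)^h<L\quad(h=0,1,\dots),\qquad w=\min(a/32,\,L-a).$$
Summing over the classes, $\sum a=O(L)$ and $\sum w\le L$.

Each class is handled separately, in *rounds* that normally give one job to each machine. Machines are reserved greedily, which controls the average delay. The choice of the job that fills a reservation is postponed when possible, which controls the loads. Each class keeps two numbers $y_i,z_i$ for each machine, initially zero. Its first round opens at time $0$.

**Definition 3 (a round).**

1. When the round opens, machine $i$ gets *quota* $0$ if $z_i\ge a$, quota $2$ if $z_i\le-a$, and quota $1$ otherwise. Quotas $0$ and $2$ are *irregular*.
2. While some quota is unused, released jobs of the class that have not yet joined a round join this one, oldest first. A job that joins *reserves* a machine of smallest lag among those with unused quota, and uses one unit of its quota.
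3. Immediately before any delivery to machine $i$, each outstanding reservation on $i$ is *honoured* by appending the job that made it to list $i$.
4. The round *closes* as soon as all quotas are used. Call a machine *sorted* if its quota is $1$ and its reservation is still outstanding. The jobs that reserved sorted machines are rematched with these machines, with sizes in opposite order to the $y_i$. They are appended accordingly, which honours these reservations. Every other outstanding reservation is honoured by its own job.
5. Let $P_i$ be the total size that machine $i$ received in the round, and put
$$\theta=\min\big(\{a+w\}\cup\{y_i+P_i: i\text{ sorted}\}\big).$$
Call a machine *exempt* if its quota was $1$ and its reservation was honoured in step 3 in front of an empty bundle. For a sorted machine, add $P_i-\theta$ to $y_i$. For an exempt machine, change nothing. For any other machine, add $P_i-\theta$ to $z_i$.
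6. The jobs of the round form a *small block* of length $\theta$. The next round opens when the virtual machine finishes this block.

This completes the algorithm. Only released jobs are appended to lists, so the schedule is feasible. Deliveries never cease, so every reservation is honoured, even if its round never closes.

By step 5, the following identity holds for each class and each machine $i$, with sums over the rounds closed so far:
$$\sum P_i=\sum\theta+y_i+z_i+\sum_{\text{rounds where }i\text{ is exempt}}(P_i-\theta).\tag{1}$$

**Lemma 6.** *Consider a class with $n_c$ jobs.*

*(a) At all times, $\theta\in[a,a+w]$, $y_i\in[0,w]$ and $|z_i|\le a+w$.*

*(b) The total number $D$ of irregular quotas is at most $\frac{2w}{a}\min(n_c,n_\ell)$.*

*(c) The blocks of the class have total length at most $2Ln_c/m$.*

*Proof.* (a) We use induction on the rounds. For sorted machines, the numbers $y_i+P_i$ lie in $[a,a+2w]$, and by Lemma 1 they have spread at most $w$. This gives the claims on $\theta$ and $y_i$.

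With quota $1$, we have $|z_i|<a$ before the round, and $z_i$ changes by at most $w$. With quota $0$, $z_i$ moves from $[a,a+w]$ into $[-w,w]$. With quota $2$, it moves from $[-a-w,-a]$ into $[-2w,2w]$.

(b) Initially, and after each irregular quota, $|z_i|\le2w\le a/4$. Before machine $i$ next gets an irregular quota, $z_i$ must therefore change in at least $(a-2w)/w\ge a/(2w)$ rounds of quota $1$. In each such round, a job of the class is appended to list $i$ in step 3, in front of a nonempty bundle. Over all machines, these events involve distinct jobs of the class and distinct nonempty bundles. There are thus at most $\min(n_c,n_\ell)$ of them.

(c) Every machine has quota $1$ in the first round and after each irregular quota. It therefore receives a job in at least half of the closed rounds. So at most $2n_c/m$ rounds close, and each has $\theta\le L$. ∎

### 4.3 Virtual machine versus real machines

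We next show that the lags bound the real delays.

**Lemma 7.** *A job appended to list $i$ at time $t$ completes by time $t+Q_i+O(L)$, where $Q_i$ is the lag just after the operation that appends it. In step 3 of a round, this is the lag before the ensuing delivery.*

*Proof.* For the analysis only, attach a *padding* to each filler bundle of machine $i$. For a nonempty bundle, the padding is $\Delta$ minus its size. For an empty bundle, it is $\Delta-\sum(P_i-\theta)$, where the sum is over the rounds in which $i$ is eventually declared exempt on account of this bundle. There is at most one such round per class, and $\sum w\le L\le\Delta$. So all paddings are nonnegative.

Let $H_i$ be the total size appended to list $i$ so far, plus the paddings of the bundles delivered so far. We claim that at every time $t$, before and after each operation,
$$|H_i-(t+Q_i-o_i)|=O(L).\tag{2}$$
The virtual machine is never idle. Hence $t+Q_i-o_i$ is the total length of the large blocks delivered to $i$, plus the time spent on small blocks. We compare this with $H_i$ part by part.

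* The regular blocks of level $k$ are delivered to $i$ in order of formation. For any prefix of this order, Lemma 1 shows that the totals assigned to the machines have spread at most $\varepsilon_k$. Their average is the total length of the prefix. All levels together therefore contribute an error of at most $8L$.
* A delivered filler contributes $\Delta$ to both sides, apart from the correction terms $P_i-\theta$.
* For a class of small jobs, those correction terms cancel the last sum in (1). At most one further correction term belongs to a round that is still open. An open round has appended at most two jobs to list $i$, and at most one block of the class is unfinished. By (1) and Lemma 6(a), the class contributes an error of $O(a)$.

Since $\sum a=O(L)$, this proves (2).

Let $u\le t$ be the latest time at which machine $i$ has completed everything appended strictly before $u$. Let $H_i'$ and $Q_i'\ge0$ be the values before the operations at time $u$. The machine works continuously from $u$ until the given job completes, and paddings are nonnegative. By (2), the job completes by
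$$u+H_i-H_i'\le t+Q_i-Q_i'+O(L)\le t+Q_i+O(L).\qquad∎$$

### 4.4 Virtual machine versus optimal offline schedule

Let $f_j$ be the time at which the block containing job $j$ is finished. If $j$ belongs to a round that never closes, put $f_j=\infty$. Call $j$ *pending* during $[r_j,f_j)$.

For $-1\le k\le K$, let $\mathcal J_k$ consist of the small jobs and the large jobs of level at most $k$. Let $\mathcal B_k$ consist of the small blocks and the regular blocks of level at most $k$. Define:

* $U_k(t)$, the total size of the jobs of $\mathcal J_k$ that are pending at time $t$ and are not in a filler;
* $V_k(t)$, the total size of the jobs of $\mathcal J_k$ that are released and unfinished at time $t$ in the optimal schedule.

**Lemma 8.** *Let $\Gamma_k=mL+\sum_{h=0}^kx_hN_h$. Then $U_k(t)\le V_k(t)+O(\Gamma_k)$ for all $t$.*

*Proof.* Suppose first that no block of $\mathcal B_k$ is unfinished. Every job counted in $U_k$ is then in the pool or in an open round. A round has at most $2m$ jobs, so Lemma 3 gives $U_k=O(\Gamma_k)$.

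Otherwise, let $[u,t]$ be the maximal interval ending at $t$ throughout which some block of $\mathcal B_k$ is unfinished. Just before $u$, we have $U_k=O(\Gamma_k)$ by the first case. No filler is created during $[u,t]$.

*Time spent outside $\mathcal B_k$.* If $k=-1$, the virtual machine spends no time outside $\mathcal B_k$ during $[u,t]$. If $k\ge0$, it processes a block outside $\mathcal B_k$ only when the remaining length of that block is at most $4x_k$. At most one block is processed in this way. For $k=K$, it can only be the unfinished filler. For $k<K$, any such block has length greater than $4x_k$, so at time $u$ it was already begun and had remaining length at most $4x_k$. Lemma 4 rules out two blocks of this kind. The time spent outside $\mathcal B_k$ is therefore at most $4x_k$.

*Volume finished.* At time $t$, each level and each class has at most one block that is begun and unfinished. Since $N_h\ge m$, it follows that the blocks of $\mathcal B_k$ finished in $(u,t]$ have total length at least $t-u-O(\Gamma_k/m)$.

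The jobs of a regular block have total size exactly $m$ times its length. In each class, the small blocks finished in $(u,t]$ come from consecutive rounds, and all of these rounds but the first opened after $u$. At most one filler is delivered to a given machine during $(u,t]$, so each machine is exempt in at most two of these rounds. By (1) and Lemma 6(a), the total size of their jobs differs from $m$ times their total length by $O(ma)$.

Hence jobs of total size at least $m(t-u)-O(\Gamma_k)$ stop being counted in $U_k$ during $(u,t]$. Let $A$ be the total size of the jobs of $\mathcal J_k$ released in $[u,t]$. We obtain
$$U_k(t)\le A-m(t-u)+O(\Gamma_k).$$
The optimal schedule does at most $m(t-u)$ work in $[u,t]$, so $A-m(t-u)\le V_k(t)$. ∎

### 4.5 Total stretch of the algorithm

**Proposition 1.** *The large jobs have total stretch $O(\mathrm{OPT})+O(\Delta/L)\,n_\ell$.*

*Proof.* Call a time *productive* unless the virtual machine is processing a sparse filler. A regular block or dense filler of length $\ell$ contains jobs of total size at least $m\ell/2$. Together with Lemma 6(c), this bounds the total productive time by
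$$T\le2(Ln_s+\Delta n_\ell)/m .$$

While a large job $j$ is pending, at most $2\Delta$ time is unproductive. Indeed, at most one filler is unfinished when $j$ is admitted, and any sparse filler created afterwards while $j$ is pending contains $j$. In particular, $f_j$ is finite. The job is appended to a list by time $f_j$, so $C_j\le f_j+O(\Delta)$ by Lemmas 5 and 7.

Let $W(t)$ be the sum of $1/p_j$ over the pending large jobs. Since $p_j>L$ for these jobs,
$$\sum_{j\text{ large}}s_j\le\int_{\text{productive}}W(t)\,dt+O(\Delta/L)\,n_\ell .$$

The jobs of the unfinished filler were all in the pool when it was created. By Lemma 3, they contribute $O(m/L)$ to $W(t)$. The other jobs contribute at most $\sum_{k=0}^KU_k(t)/x_k^2$. For $k\ge0$, a job $j\in\mathcal J_k$ has $x_k\ge p_j/4$. Summing geometric series therefore gives
$$\sum_{k=0}^K\frac{V_k(t)}{x_k^2}=O(W^*(t)),\qquad\sum_{k=0}^K\frac{\Gamma_k}{x_k^2}\le\frac43\Big(\frac mL+\sum_{h=0}^K\frac{N_h}{x_h}\Big)=O(m/L).$$
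By Lemma 8, $W(t)=O(W^*(t)+m/L)$. The integral is thus
$$O(\mathrm{OPT}+mT/L)=O(\mathrm{OPT}+n_s+\Delta n_\ell/L),$$
and $n_s\le\mathrm{OPT}$. ∎

**Proposition 2.** *The small jobs have total stretch at most $\gamma\Delta n_s+\frac14\Delta n_\ell+O(L^2)\,\mathrm{OPT}$.*

*Proof.* For a small job $j$, let $\sigma_j$ be the time that the virtual machine spends on small blocks while $j$ is pending. At most $U_{-1}(t)$ small jobs are pending at time $t$, and $V_{-1}(t)\le L^2W^*(t)$. Lemmas 8 and 6(c) give
$$\sum_{j\text{ small}}\sigma_j\le L^2\,\mathrm{OPT}+O(mL)\cdot\frac{2Ln_s}{m}=O(L^2)\,\mathrm{OPT}.\tag{3}$$

*One reservation.* Suppose that $j$ reserves machine $i$ at time $t_j$, when the lag of $i$ is $\lambda_j$. Suppose that the reservation is honoured at time $u_j\le f_j$ by job $\pi(j)$.

During $[r_j,t_j)$, a block of the class of $j$ is unfinished, so only small blocks are processed. Nothing is delivered to $i$ while the reservation is outstanding. Over that period, $t+Q_i$ therefore grows by exactly the time spent on small blocks. Lemma 7, applied at time $u_j$, gives
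$$C_{\pi(j)}\le r_j+\lambda_j+\sigma_j+O(L).$$
The map $\pi$ permutes the jobs of each round. Hence a class with lower endpoint $a\ge1$ has total stretch at most
$$\frac1a\sum_j\lambda_j+\sum_j\big(\sigma_j+O(L)\big),\tag{4}$$
where both sums are over the jobs of the class.

*One round.* Consider a round, closed or not, in which $d_0$ machines have quota $0$ and $d_2$ machines have quota $2$. If $h$ machines have no unused quota when $j$ makes its reservation, then $\lambda_j\le(h+1)\Delta/m$ by Lemma 5.

Let $g\le m$ be the number of reservations that use the last unit of some quota. For these reservations, $h$ takes the values $d_0,\dots,d_0+g-1$. Their lags therefore sum to at most
$$\frac\Delta m\Big(gd_0+\frac{g(g+1)}2\Big)\le\Delta d_0+\gamma\Delta g .$$
There are at most $d_2$ other reservations, each with lag at most $\Delta$. Summing over the rounds of a class gives $\sum_j\lambda_j\le\gamma\Delta n_c+\Delta D$.

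*All classes.* In the first class, Lemma 6(b) gives $D\le n_\ell/4$, so the first term of (4) is at most $\gamma\Delta n_c+\Delta n_\ell/4$. In any other class, $D\le n_c/16$ and $a\ge9/8$. Since $\gamma\ge1/2$, the first term of (4) is then at most
$$\tfrac89\big(\gamma+\tfrac1{16}\big)\Delta n_c\le\gamma\Delta n_c .$$
Summing (4) over the classes and using (3) proves the proposition. ∎

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. For all $m\ge1$ and $\Delta\ge1$, there is a deterministic non-preemptive online algorithm which, given the size range $[1,\Delta]$ in advance, has total stretch at most*
$$\frac{m+1}{2m}\,\Delta\,n+\kappa\cdot\mathrm{OPT}$$
*on $m$ identical machines. In particular, it is $\big(\frac{m+1}{2m}\Delta+\kappa\big)$-competitive.*

*Proof.* The constants hidden in Proposition 1 do not depend on $L$. Fix $L_0$ large enough that the term $O(\Delta/L)\,n_\ell$ there is at most $\Delta n_\ell/4$. For $\Delta\ge4L_0$, Propositions 1 and 2 bound the total stretch by
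$$\gamma\Delta n_s+\tfrac12\Delta n_\ell+O(L_0^2)\,\mathrm{OPT}\le\gamma\Delta n+O(L_0^2)\,\mathrm{OPT}.$$
For $\Delta<4L_0$, run the algorithm for the range $[1,4L_0]$. Since $n\le\mathrm{OPT}$, its cost is $O(L_0^2)\,\mathrm{OPT}$. ∎

### 4.6 A randomized variant

**Theorem 3.** *There is an absolute constant $\kappa$ such that, for all $m\ge1$ and $\Delta\ge1$, some randomized non-preemptive online algorithm that is given the range $[1,\Delta]$ is $(\Delta/2+\kappa)$-competitive against an oblivious adversary.*

*Proof.* Make two changes to the algorithm. First, give all machines the same offset, drawn uniformly from $(0,\Delta]$. Second, replace classes and rounds by the following rule. Whenever no small block is unfinished, take the oldest released small job $j$ that is not yet on a list, if there is one. Append it to a machine that has received the least total size of small jobs, and let it form a small block of length $p_j/m$.

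Lemmas 3 and 4 are unaffected. So is the inequality $0\le Q_i\le\widehat Q_i$ of Lemma 5, whose proof uses only $o_i\in(0,\Delta]$.

The total sizes of small jobs on the machines have spread at most $L$, and their average is the total length of the small blocks. At most one small block is unfinished. Hence (2) and Lemma 7 hold, with no correction terms. The job of a small block has size exactly $m$ times the length of the block, so Lemma 8 holds too. The small blocks have total length at most $Ln_s/m$. Thus Proposition 1 and (3) hold for every value of the offset.

The virtual schedule no longer depends on the offset. When a small job $j$ is appended, $\widehat Q_i$ is therefore uniform on $(0,\Delta]$. Lemma 7 gives
$$\mathbb E[C_j-r_j]\le\Delta/2+\sigma_j+O(L).$$
So the small jobs have expected total stretch at most $\Delta n_s/2+O(L^2)\,\mathrm{OPT}$. Choose $L_0$ and treat $\Delta<4L_0$ as in Theorem 2. ∎

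## 5 Lower bounds

Fix an online algorithm, which may know the range $[1,\Delta]$. Run it on the infinite stream that releases $m$ jobs of size $\Delta$ at each of the times $0,\Delta,2\Delta,\dots$. Let $R(t)$ be the total remaining work at time $t$ of the jobs started at or before $t$, and put $\rho=\sup_t\mathbb E[R(t)]$. The instances below are finite and agree with this stream up to some time.

**Lemma 9.** *If the algorithm has a finite competitive ratio, then $\rho\ge m\Delta/2$. If it is also deterministic, then $\rho\ge(m+1)\Delta/2$.*

*Proof.* Let $G(T)$ be the number of jobs completed by time $T$. There is no $\delta>0$ such that
$$\mathbb E[G(T)]\le(1-\delta)\,mT/\Delta+m\quad\text{for all }T.\tag{5}$$
Indeed, the first $N$ batches of the stream have optimum $mN$. Under (5), the expected cost of the algorithm on them would be at least $\frac1\Delta\int_0^{N\Delta}(\delta mT/\Delta-m)\,dT$, which is quadratic in $N$.

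Each job completed by time $T$ contributes $\Delta^2/2$ to $\int_0^TR(t)\,dt$. So $\mathbb E[G(T)]\le2\rho T/\Delta^2$, and $\rho<m\Delta/2$ would imply (5).

Now let the algorithm be deterministic, with start times $t_1\le t_2\le\cdots$. If $m=1$, then $\rho\ge R(t_1)=\Delta$. If $m\ge2$, then for every $g\ge m$,
$$\rho\ge R(t_g)\ge m\Delta-\sum_{h=1}^{m-1}(t_g-t_{g-h}).$$
When $G(T)\ge m$, sum this over $g=m,\dots,G(T)$. For each $h$, the differences $t_g-t_{g-h}$ add up to at most $hT$. Hence
$$(G(T)-m+1)(m\Delta-\rho)\le\tfrac{m(m-1)}2\,T .$$
If $\rho<(m+1)\Delta/2$, then $m\Delta-\rho>(m-1)\Delta/2$, and (5) follows. ∎

The next lemma uses the standard device of prolonging a backlog by a stream of short jobs [11, 12].

**Lemma 10.** *The competitive ratio of the algorithm is at least $\dfrac{1+\rho/m}{1+1/\Delta}$.*

*Proof.* Fix $t\ge0$ and $\varepsilon>0$, and let $\tau=t+\varepsilon$. Keep the jobs of the stream released before $\tau$. Then release $m$ unit jobs at each of the times $\tau,\tau+1,\dots,\tau+N-1$.

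Let $b_i\in[0,\Delta]$ be the work left at time $\tau$ on the job, if any, that machine $i$ started before $\tau$. Then $\sum_ib_i\ge R(t)-m\varepsilon$. Suppose that machine $i$ runs $N+d_i$ unit jobs, where $\sum_id_i=0$. The total waiting time of the unit jobs is at least
$$\sum_i\Big[(N+d_i)b_i+\binom{N+d_i}2\Big]-m\binom N2=N\sum_ib_i+\sum_i\Big(d_ib_i+\frac{d_i^2}2\Big)\ge N\sum_ib_i-\frac{m\Delta^2}2 .$$
The expected cost is therefore at least $N\big(m+\mathbb E[R(t)]-m\varepsilon\big)-m\Delta^2/2$.

An offline schedule can start the last batch of size-$\Delta$ jobs at time $\tau+N$, and every other job on release. Its cost is $mN(1+1/\Delta)$ plus a term independent of $N$. Let $N\to\infty$, then let $\varepsilon\to0$, and take the supremum over $t$. ∎

**Theorem 4.** *For all $m\ge1$ and $\Delta\ge1$, the following hold even if the range $[1,\Delta]$ is known.*

*(a) Every deterministic non-preemptive online algorithm has competitive ratio at least $\frac{m+1}{2m}\Delta$.*

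*(b) Every randomized one has competitive ratio at least $\Delta/2$.*

*(c) SPT has competitive ratio at least $\Delta$.*

*Proof.* For $\beta\le1$, we have $\frac{1+\beta\Delta}{1+1/\Delta}\ge\beta\Delta$. Parts (a) and (b) follow from Lemmas 9 and 10 with $\beta=\gamma$ and $\beta=1/2$. For SPT, $R(0)=m\Delta$, so Lemma 10 applies with $\beta=1$. ∎

## 6 Concluding remarks

When the range of sizes is known, the best competitive ratio for non-preemptive total stretch is $\frac{m+1}{2m}\Delta+O(1)$ for deterministic algorithms and $\frac\Delta2+O(1)$ for randomized ones, uniformly in $m$. On one machine, the best deterministic ratio is exactly $\Delta$, and SPT attains it. We leave open the exact additive terms in the other cases, and whether the same bounds can be reached without knowing the range.

## References

1. N. Avrahami, Y. Azar. Minimizing total flow time and total completion time with immediate dispatching. *Algorithmica* 47, 2007.
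2. D. P. Bunde. SPT is optimally competitive for uniprocessor flow. *Information Processing Letters* 90, 2004.
3. C. Chekuri, R. Motwani, B. Natarajan, C. Stein. Approximation techniques for average completion time scheduling. *SIAM Journal on Computing* 31, 2001.
4. P. Erdős, P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society* 16, 1941.
5. Y. Geng, E. Sun, Z. Yang, Y. Zhang. Online flow time minimization: tight bounds for non-preemptive algorithms. arXiv:2511.03485, 2025.
6. M. X. Goemans, M. Queyranne, A. S. Schulz, M. Skutella, Y. Wang. Single machine scheduling with release dates. *SIAM Journal on Discrete Mathematics* 15, 2002.
7. D. Guo, J. Wu, S. M. Yiu. Starting times for identical jobs whose memory use grows until they end. arXiv:2605.00528, 2026.
8. H. Kellerer, T. Tautenhahn, G. J. Woeginger. Approximability and nonapproximability results for minimizing total flow time on a single machine. *SIAM Journal on Computing* 28, 1999.
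9. S. Leonardi, D. Raz. Approximating total flow time on parallel machines. *Journal of Computer and System Sciences* 73, 2007.
10. W. Li. On resolving non-preemptivity in multitask scheduling: an optimal algorithm in deterministic and stochastic worlds. arXiv:2411.06348, 2024.
11. R. Motwani, S. Phillips, E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science* 130, 1994.
12. C. Chekuri, S. Khanna, A. Zhu. Algorithms for minimizing weighted flow time. *STOC*, 2001.
13. S. Muthukrishnan, R. Rajaraman, A. Shaheen, J. E. Gehrke. Online scheduling to minimize average stretch. *FOCS*, 1999.
14. J. Noga, S. S. Seiden. An optimal online algorithm for scheduling two machines with release times. *Theoretical Computer Science* 268, 2001.
15. C. Phillips, C. Stein, J. Wein. Minimizing average completion time in the presence of release dates. *Mathematical Programming* 82, 1998.
16. Z. Scully, I. Grosof, M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 4, 2020.
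17. A. Srivastav, D. Trystram. Total stretch minimization on single and identical parallel machines. arXiv:1404.6502, 2014.
18. J. Tao, T. Liu. WSPT's competitive performance for minimizing the total weighted flow time: from single to parallel machines. *Mathematical Problems in Engineering*, 2013.
19. Z. Wang, Z. Ying, Y. Zhang. Online makespan minimization: beat LPT by dynamic locking. arXiv:2311.11195, 2023.

## Appendix A. SPT on two machines with nearly equal sizes

Let $m=2$, $\varepsilon=1/20$ and $\Delta=1+\varepsilon$. The parallel-machine bound stated in [17] is then $\Delta-\frac1\Delta+\frac54<1.35$. We show that the ratio of SPT is at least $1.475$.

We build an instance together with an offline schedule. Say that time $T$ has *deficit* $d$ if the following hold for the jobs released before $T$:

* the offline schedule has completed all of them;
* in SPT none of them is waiting, machine 1 is free, and machine 2 becomes free at time $T+d$.

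Time $0$ has deficit $0$. Suppose that $T$ has deficit $d$ with $d+\varepsilon<1$. Release one unit job and one job of size $\Delta$ at time $T$, and the same again at time $T+1$.

SPT runs both unit jobs on machine 1 during $[T,T+2]$. It runs both longer jobs on machine 2 during $[T+d,\,T+d+2+2\varepsilon]$. The offline schedule runs one job of each size on each machine and finishes at $T+2+\varepsilon$. That time therefore has deficit $d+\varepsilon$.

After 19 such steps we reach a time $T$ with deficit $19/20$. Now release two unit jobs at each of the times $T,T+1,\dots,T+N-1$. Each pair costs $2$ in the offline schedule and $2+19/20$ in SPT. As $N\to\infty$, the ratio of the two costs tends to $1.475$.
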